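# Capacitated Facility Location: Short Proofs for Separation and Strengthening

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aardal proved that the flow cover inequalities for the capacitated facility location problem can be separated in polynomial time when the capacities are equal and the client set is fixed. We give a proof in which the size of the cover is fixed and the depots are sorted. It needs no estimates, no divisibility assumption, and no assumption on the point to be separated. It applies to both the original and the extended form of the inequalities.

We also replace Aardal's two arguments for strengthening effective capacity inequalities by one counting argument. The strengthened inequality is valid provided that its excess capacity is nonnegative.

*Key words:* Cutting planes; Separation; Location problems.

---

This note concerns the separation of flow cover inequalities for the capacitated facility location (CFL) problem. The inequalities originate with Padberg, Van Roy and Wolsey (1985), and Leung and Magnanti (1989) used them for CFL with equal capacities. Aardal (1995, Theorem 8) showed that, for equal capacities and a fixed client set, they can be separated in polynomial time. Her proof drops the requirement that the chosen depots form a cover and selects depots by a threshold rule. It then shows, by a chain of estimates, that a violated inequality meets the dropped requirement. A similar threshold rule separates the flow-cut-set inequalities of network design, see Atamtürk and Günlük (2017, Section 4.1).

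In Section 1 we fix the notation. In Section 2 we prove Aardal's theorem without dropping the requirement, so that nothing is left to estimate. Fixing cardinalities and then sorting is a standard device, and we do not claim it as new. For related polynomial separation results, see Atamtürk, Gómez and Küçükyavuz (2016) on three-partition flow covers with constant capacities, and Hojny and Roy (2024) on knapsacks with few different weights. We know of no account that proves Aardal's theorem in this way, but an argument this elementary may be folklore.

Section 3 is independent of Section 2. It treats two conditions from the facet characterization of the effective capacity inequalities by Aardal, Pochet and Wolsey (1995). Aardal (1995) showed how to strengthen an inequality that violates either condition, by a three-case calculation for the first and an outline of a similar one for the second. We obtain both strengthenings from one observation.

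## 1 Problem Formulation

We are given a set $M$ of depots with rational capacities $m_j>0$, and a set $N$ of clients with rational demands $d_k>0$. We write $d(S)=\sum_{k\in S}d_k$ and $(x)^+=\max(0,x)$. The variable $y_j\in\{0,1\}$ indicates whether depot $j$ is open, and $v_{jk}$ is the amount it sends to client $k$. The feasible set $X^{CFL}$ consists of the points $(v,y)$ with

$$\sum_{j\in M}v_{jk}=d_k,\qquad \sum_{k\in N}v_{jk}\le m_jy_j,\qquad 0\le v_{jk}\le d_ky_j \tag{1}$$

for all $j\in M$ and $k\in N$. We assume that $\sum_{j\in M}m_j\ge d(N)$.

The *violation* of an inequality at a point $(v^*,y^*)$ is its left-hand side minus its right-hand side. To *separate* a family of inequalities is to find a member with positive violation, or to conclude that there is none.

## 2 The Flow Cover Inequalities and Their Separation

Fix a nonempty client set $K\subseteq N$, and let $v'_j=\sum_{k\in K}v_{jk}$. Each set $J\subseteq M$ with excess $\lambda=\sum_{j\in J}m_j-d(K)>0$ gives the *flow cover inequality*

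$$\sum_{j\in J}\big[v'_j+(m_j-\lambda)^+(1-y_j)\big]\le d(K). \tag{2}$$

If all capacities equal $m$, let $l=\lceil d(K)/m\rceil$ and $r=d(K)-m(l-1)$. Each set $J\subseteq M$ with $|J|\ge l$ then gives the *extended* inequality

$$\sum_{j\in J}\big[v'_j-ry_j\big]\le d(K)-rl. \tag{3}$$

These are inequalities (11) and (21) of Aardal (1995). Her proof works with the second form, and we treat both.

**Theorem 1** *Let all capacities equal $m$, and let the client set $K$ be fixed. For any rational point $(v^*,y^*)$, each of the families (2) and (3) can be separated in polynomial time. If some member is violated, a most violated one is found.*

**Proof.** Consider the sets $J$ of one size $s$. Either all of them give a member of the family or none does, and they all have the same excess $\lambda=ms-d(K)$. Hence the right-hand side is the same for all of them, and the bracketed term of depot $j$, evaluated at $(v^*,y^*)$, is a number $w_j$ that does not depend on which set is chosen. The violation is therefore greatest when $J$ consists of $s$ depots with the largest $w_j$.

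Find this set by sorting, for each admissible $s\le|M|$, and keep the best of the resulting inequalities. If it is not violated, or if no size is admissible, then no member of the family is violated. ∎

Aardal's proof assumes that $d(K)$ is not a multiple of $m$, and its estimates use the capacity constraints and the bounds $y_j^*\le1$. None of these is needed above. The next example shows that the families (2) and (3) really differ, so that a test for one does not decide the other.

**Example 1** Take three depots of capacity 2 and one client of demand 3, so that $l=2$ and $r=1$. The point with $v^*_{j1}=1$ and $y^*_j=1/2$ for all $j$ satisfies (1). Every inequality (2) holds with equality at this point, whereas (3) with $J=M$ reads $3/2\le1$. ∎

**Remark:** The running time of the threshold rule can also be matched. In (3) the numbers $w_j=v'^*_j-ry^*_j$ do not depend on $s$. A best set therefore consists of $l$ depots with the largest $w_j$, together with all other depots having $w_j>0$.

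In (2) the coefficient $(m-\lambda)^+$ is $r$ for $s=l$ and zero for $s>l$. There are thus at most two candidates:

- if $ml>d(K)$, a set of $l$ depots with the largest $v'^*_j-ry^*_j$;
- if $|M|>l$, a set of $l+1$ depots with the largest $v'^*_j$, together with all other depots having $v'^*_j>0$.

The $i$th largest of $n$ numbers can be found with $O(n)$ comparisons (Blum et al. (1973)). Hence $O(|M|)$ operations suffice for either family once the values $v'^*_j$ are known.

**Corollary 2** *If the client set is fixed and the capacities take at most $p$ different values, with $p$ constant, then the family (2) can be separated in polynomial time.*

**Proof.** Instead of $|J|$, fix the number of depots of each capacity in $J$. This can be done in at most $(|M|+1)^p$ ways. Each choice determines $\lambda$, and hence the numbers $w_j$. For each choice with $\lambda>0$, take from every capacity class the prescribed number of depots with the largest $w_j$, and keep the best set found. ∎

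## 3 The Effective Capacity Inequalities and Two Necessary Conditions

The capacities are now arbitrary. Take $J\subseteq M$, $K\subseteq N$, and sets $K_j\subseteq K$ for $j\in J$. Define

$$\bar m_j=\min(m_j,d(K_j)),\qquad \lambda=\sum_{j\in J}\bar m_j-d(K),$$

$$Q=\{j\in J:\bar m_j<m_j\},\qquad J^+=\{j\in J:\bar m_j>\lambda\}.$$

The *effective capacity inequality* of Aardal, Pochet and Wolsey (1995) is

$$\sum_{j\in J}\sum_{k\in K_j}v_{jk}+\sum_{j\in J}(\bar m_j-\lambda)^+(1-y_j)\le d(K). \tag{4}$$

Its validity is known. We include the proof because we also need the case of equality.

**Lemma 3** *If $\lambda\ge0$, then (4) is valid for $X^{CFL}$. If $\lambda>0$ and a feasible point satisfies (4) with equality, then one of the following holds.*

**(a)** *The depots in $J$ supply the entire demand of $K$.*

**(b)** *For some $j\in J^+$, every depot $i\in J\setminus\{j\}$ sends exactly $\bar m_i$ to $K_i$.*

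**Proof.** Let $T$ be the set of closed depots in $J^+$. If $T=\emptyset$, the left-hand side of (4) is just a flow from $J$ to $K$. It is at most $d(K)$, and equality gives (a). Otherwise the left-hand side is at most

$$\sum_{i\in J\setminus T}\bar m_i+\sum_{j\in T}(\bar m_j-\lambda)=d(K)-\lambda(|T|-1)\le d(K).$$

For $\lambda>0$, equality forces $|T|=1$ and (b). ∎

The two conditions, numbered (1) and (4) in Theorem 4 of Aardal (1995), are the following.

**(A)** The sets $K_q$, $q\in Q$, are pairwise disjoint.

**(B)** $\bar m_q>\lambda$ for all $q\in Q$.

**Definition 1** A client $k\in K$ is *removable* if for every $j\in J^+$ there is a depot $q\in Q\setminus\{j\}$ with $k\in K_q$.

A client in two of the sets $K_q$ is removable, and so is a client in a set $K_q$ with $\bar m_q\le\lambda$. These are the clients that Aardal deletes when (A) and (B), respectively, fail.

**Theorem 4** *Let $\lambda>0$, and let $R$ be a set of removable clients. Let $\bar m'_j$ and $\lambda'$ be the effective capacities and the excess for the sets $K'=K\setminus R$ and $K'_j=K_j\setminus R$. If $\lambda'\ge0$, then*

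$$\sum_{j\in J}\sum_{k\in K'_j}v_{jk}+\sum_{j\in M}\sum_{k\in R}v_{jk}+\sum_{j\in J}(\bar m'_j-\lambda')^+(1-y_j)\le d(K) \tag{5}$$

*is valid for $X^{CFL}$, and every $v_{jk}$ and every $1-y_j$ has at least as large a coefficient in (5) as in (4).*

**Proof.** Inequality (5) is the sum of the effective capacity inequality for the new sets, valid by Lemma 3, and the demand equations of the clients in $R$. The claim about the $v_{jk}$ is immediate. For $j\notin J^+$, the coefficient of $1-y_j$ in (4) is zero. For $j\in J^+$, it is

$$\bar m_j-\lambda=d(K)-\sum_{i\in J\setminus\{j\}}\bar m_i .$$

Deleting $R$ lowers $d(K)$ by $d(R)$. It raises no $\bar m_i$, and for $q\in Q$ it lowers $\bar m_q=d(K_q)$ by $d(K_q\cap R)$. The sets $K_q$ with $q\in Q\setminus\{j\}$ cover $R$, so the sum drops by at least $d(R)$. Hence $\bar m'_j-\lambda'\ge\bar m_j-\lambda$. ∎

A depot with $K_j\subseteq R$ has $\bar m'_j=0$, and can be dropped from $J$ without changing (5).

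**Remark:** The hypothesis $\lambda'\ge0$ holds in both situations in which Aardal derives a stronger inequality. Her calculations take $K_j=K$ for $j\in J\setminus Q$. With $L=K\setminus\bigcup_{q\in Q}K_q$, her first proof assumes $\sum_{j\in J\setminus Q}m_j>d(L)$. Her second assumes (A), under which this inequality is the same as $\lambda>0$. In both cases

$$\sum_{j\in J\setminus Q}\bar m'_j\ge\min\Big(\sum_{j\in J\setminus Q}m_j,\ d(K')\Big)\ge d(K'\cap L),\qquad \sum_{q\in Q}\bar m'_q\ge d(K'\setminus L).$$

Adding these gives $\lambda'\ge0$.

The necessity of the two conditions can be proved without any assumption on $\lambda'$.

**Proposition 5** *Let $\lambda>0$ and $J\ne M$, and let all sets $K_j$ be nonempty. If (A) or (B) fails, then (4) defines no facet of $\mathrm{conv}(X^{CFL})$, except possibly one that is also defined by a constraint $v_{hk}\ge0$.*

**Proof.** Choose a removable client $k$ and a depot $h\in M\setminus J$, and consider a feasible point satisfying (4) with equality. In case (a) of Lemma 3 we have $v_{hk}=0$. In case (b), take $q\in Q\setminus\{j\}$ with $k\in K_q$. Depot $q$ sends $\bar m_q=d(K_q)$ to $K_q$, so it supplies all of the demand of $k$, and again $v_{hk}=0$.

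The face defined by (4) thus lies in the face $v_{hk}=0$. The latter is a proper face, since opening all depots and splitting every demand in proportion to the capacities gives a feasible point with $v_{hk}>0$. If the former is a facet, the two faces coincide. ∎

The exception does occur. Take three depots of capacity 2, one client of demand 1, and $J=\{1,2\}$ with $K_1=K_2=K=N$. Both conditions fail, and (4) is equivalent to $v_{31}\ge0$. The polytope has dimension at most five. This proper face contains five affinely independent points: depot 1 or depot 2 serves the client with all depots open, either of them does so with only the other closed, or depot 1 does so with only depot 3 closed. The face is therefore a facet.

## 4 Concluding Remarks

For equal capacities and a fixed client set, the coefficients of a flow cover inequality depend only on the size of the cover, and this fact alone gives polynomial separation. Aardal's proof was already short, so the saving in length is modest. What disappears is the relaxation, the estimates needed to justify it, and the assumptions they use.

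The saving is larger for the strengthening results, where the cases merge once the coefficient of a depot is written as demand minus the effective capacity of the other depots. Our comparison there is with the constructive proofs of Aardal (1995). We have not compared Proposition 5 with the earlier necessity proof of Aardal, Pochet and Wolsey (1995), which may use tight points in a similar way.
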